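# ON POROSITY AND THE LOCATION OF MINIMIZERS FOR A CLASS OF OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed subset of a complete metric space and let $E$ be any subset of $C$. We determine when the solution of the problem $f(x)\to\min$, $x\in C$ avoids $E$ for most $f$, where the functions are bounded below on $C$ and carry the uniform metric. For continuous functions this happens exactly when $E$ is of the first category in $C$. In that case, outside a countable union of $1/2$-porous sets, the problem is well posed, and every local minimizer lies outside $E$ and solves a well-posed local problem. Among $1$-Lipschitz functions, those with a minimizer in $E$ form a first category, $\sigma$-upper porous or $\sigma$-lower porous set if and only if $E$ has the same property in $C$. The same holds for porosity with respect to any concave gauge. The case where $E$ is the boundary of $C$ sharpens a theorem of Zaslavski.

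## 1. Introduction

This paper concerns the location of the solutions of the problem
$$f(x)\to\min,\quad x\in C,$$
where $C$ is a nonempty closed subset of a complete metric space $X$. Zaslavski [13] proved that if $C$ is the closure of its interior, then for a generic continuous $f$ bounded below on $C$ the problem is strongly well posed and its solution avoids the boundary of $C$. We replace the boundary by an arbitrary set $E\subset C$ and find how the size of the exceptional set of functions depends on $E$.

Well-posedness of most minimization problems has been studied extensively; see [3, 9, 10] and the survey [8]. Deville and Revalski [4] showed that the ill-posed problems form a $\sigma$-porous set in many spaces of perturbations, and Bachir [1] extended their theorem. These porosity theorems do not locate the minimizer. For a different question, on local Lipschitz constants of nonexpansive mappings, Dymond [6] related porosity in a space of mappings to porosity in their domain.

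Denote the metric of $X$ by $\rho$. In any metric space, $B(x,r)$ is the closed ball. Let $\mathcal M$ consist of the continuous functions $f:X\to\mathbb R$ for which $m(f):=\inf_C f$ is finite, and let
$$\mathcal L=\{f\in\mathcal M:\ |f(x)-f(y)|\le\rho(x,y)\text{ for all }x,y\in X\}.$$
Put
$$\|f-g\|=\sup_X|f-g|,\qquad d(f,g)=\frac{\|f-g\|}{1+\|f-g\|},$$
with $d(f,g)=1$ if the supremum is infinite. Both $(\mathcal M,d)$ and $(\mathcal L,d)$ are complete. Minimizers and local minimizers are always taken relative to $C$. For $E\subset C$, let $\mathcal M(E)$ and $\mathcal L(E)$ be the sets of those functions in $\mathcal M$ and $\mathcal L$ which have a minimizer in $E$.

Let $K\subset C$ be nonempty and closed. Following [13], we call the minimization of $f$ on $K$ *strongly well posed* if it has a unique solution $x_f$ and for every $\epsilon>0$ there is $\delta>0$ with this property: whenever $g\in\mathcal M$, $d(f,g)\le\delta$, $z\in K$ and $g(z)\le\inf_Kg+\delta$, we have $\rho(z,x_f)\le\epsilon$ and $|g(z)-f(x_f)|\le\epsilon$.

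A subset $S$ of a metric space $Y$ is *$\alpha$-porous* if there is $r_0>0$ such that for all $y\in Y$ and $r\in(0,r_0]$ the set $B(y,r)\setminus S$ contains a ball of radius $\alpha r$.

**Theorem 1.1.** *For every $E\subset C$ the following are equivalent.*

(a) *$E$ is of the first category in $C$.*

(b) *$\mathcal M(E)$ is of the first category in $\mathcal M$.*

(c) *There is $\mathcal F\subset\mathcal M$, whose complement is a countable union of $1/2$-porous subsets of $(\mathcal M,d)$, such that every $f\in\mathcal F$ has these properties:*

- (P1) *the minimization of $f$ on $C$ is strongly well posed;*
- (P2) *for every local minimizer $x$ of $f$ there is $r>0$ such that the minimization of $f$ on $C\cap B(x,r)$ is strongly well posed with solution $x$;*
- (P3) *for every $x\in E$,*
$$\liminf_{z\to x,\ z\in C}\frac{f(z)-f(x)}{\rho(z,x)}=-\infty .$$

By (P3), no local minimizer of $f$ lies in $E$, and this remains true after adding any locally Lipschitz function to $f$. The constant $1/2$ cannot be increased unless $C$ is a single point (Remark 5.1).

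By Baire's theorem, the boundary $\operatorname{bd}(C)$ is of the first category in $C$ exactly when $C$ is the closure of its interior. So the case $E=\operatorname{bd}(C)$ contains the theorem of [13] and shows that its hypothesis is necessary. It also replaces category by porosity, and the global minimizer by all local minimizers.

Parts of Theorem 1.1 have close predecessors. Property (P1) alone, outside a $\sigma$-porous set, is a case of [4]. The equivalence of (a) and (b) is close to the openness and minimality of the solution mapping used in [3, 10]. On an interval, the local minimizers of a generic continuous function are known to be strict and dense [2, 5]. Our contribution in Theorem 1.1 is the full assertion (c), which needs neither compactness nor separability.

In $\mathcal L$ the answer depends on the metric geometry of $E$. A *gauge* is a nondecreasing concave function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and $\phi(1)=1$, possibly discontinuous at $0$. Thus
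$$\phi(\lambda t)\le\lambda\phi(t)\ \ (\lambda\ge1),\qquad \phi(t)\ge t\ \ (0\le t\le1).\tag{1.1}$$
For a subset $S$ of a metric space $Y$, $y\in S$ and $r>0$, put
$$\gamma(y,r,S)=\sup\{\operatorname{dist}(z,S):z\in B(y,r)\}\le r .$$
The set $S$ is *$\phi$-lower porous* if
$$\liminf_{r\to0+}\ \phi(\gamma(y,r,S))/r>0\quad\text{for every }y\in S,$$
and *$\phi$-upper porous* if this holds with $\limsup$. The prefix $\sigma$ indicates a countable union. For subsets of $C$ the ambient space is $Y=C$.

The gauge $\phi(t)=t$ gives the usual lower and upper porosity [6, 12]. For the gauge $\phi_0$ equal to $1$ on $(0,\infty)$, both notions mean that $S$ is nowhere dense.

**Theorem 1.2.** *Let $\phi$ be a gauge. Let "small" mean either $\sigma$-$\phi$-lower porous throughout or $\sigma$-$\phi$-upper porous throughout. For every $E\subset C$ the following are equivalent.*

(a) *$E$ is small in $C$.*

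(b) *$\mathcal L(E)$ is small in $\mathcal L$.*

(c) *For every $f\in\mathcal L$ outside a small subset of $\mathcal L$, the minimization of $f$ on $C$ is strongly well posed and its solution is not in $E$.*

To our knowledge this characterization is new. Its main point is the implication (b)$\Rightarrow$(a), in which $E$ need not even be a Borel set.

Let $C$ be the closure of its interior and take $E=\operatorname{bd}(C)$. Theorem 1.2 has the following consequences.

1. The theorem of [13] also holds in $\mathcal L$.
2. If $X$ is a Banach space and $C$ is convex, the exceptional set in $\mathcal L$ is $\sigma$-lower porous. Indeed, if $B(a,r)\subset C$ and $x\in C$, then $B(x+t(a-x),tr)\subset C$ for $0<t<1$, so $E$ is lower porous in $C$.
3. If $X=\mathbb R^n$ and $\operatorname{bd}(C)$ has positive Lebesgue measure, the exceptional set in $\mathcal L$ is not even $\sigma$-upper porous, because upper porous subsets of $C$ are null by the density theorem. An example in $\mathbb R$ is a Cantor set of positive measure together with the closed middle halves of its bounded gaps.

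## 2. Basic lemma for continuous functions

**Lemma 2.1.** *Let $N\subset C$ be closed and nowhere dense in $C$. Let $f\in\mathcal M$, $R\in(0,\infty]$, $t>0$ and $0<\beta<b$. Then there are $g\in\mathcal M$ with $\|g-f\|\le b$ and a nonempty set $D\subset C$, whose distinct points are at distance at least $R$, with the following property.*

*Suppose that $h\in\mathcal M$, $\|h-g\|\le b-\beta$, and that $z\in C$ satisfies $z\in N$ or $\rho(z,D)\ge t$. Then some $y\in D$ satisfies*
$$\rho(z,y)<2R,\qquad h(y)\le h(z)-\beta.\tag{2.1}$$

*Proof.* For $j\ge1$ put
$$G_j=\{y\in C\setminus N:\ f(y)<m(f)+j\beta/2\}.$$
These sets are nonempty because $C\setminus N$ is dense in $C$. Let $D_0=\emptyset$. By Zorn's lemma, choose successively a maximal set $D_j$ such that $D_{j-1}\subset D_j\subset G_j$ and distinct points of $D_j$ are at distance at least $R$. Put $D=\bigcup_jD_j$. If $R=\infty$, this is a single point.

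Let $z\in C$. Choose $z'\in C\setminus N$ with $\rho(z,z')<R$ and $f(z')<f(z)+\beta/2$. Let $j$ be the least index with $z'\in G_j$, so that $f(z')\ge m(f)+(j-1)\beta/2$. By maximality, $\rho(z',y)<R$ for some $y\in D_j$. Hence
$$\rho(z,y)<2R,\qquad f(y)<f(z')+\beta/2<f(z)+\beta.\tag{2.2}$$

The sets $D$ and $\Gamma=N\cup\{z\in X:\rho(z,D)\ge t\}$ are closed and disjoint. Urysohn's lemma gives a continuous $u:X\to[-b,b]$ equal to $-b$ on $D$ and to $b$ on $\Gamma$. Put $g=f+u$. If $\|h-g\|\le b-\beta$, $z\in C\cap\Gamma$ and $y$ is as in (2.2), then
$$h(y)\le f(y)-\beta<f(z)\le h(z)-\beta.\qquad\blacksquare$$

For integers $j,k\ge1$ and a closed nowhere dense subset $N$ of $C$, define three subsets of $\mathcal M$.

- $h\in P^1_k$ if $\operatorname{diam}\{z\in C:h(z)<m(h)+\eta\}>1/k$ for every $\eta>0$.
- $h\in P^2_{j,k}$ if there is $x\in C$, minimizing $h$ on $C\cap B(x,3/j)$, such that for every $\eta>0$ some $z\in C$ satisfies $1/k\le\rho(z,x)\le1/(2j)$ and $h(z)<h(x)+\eta$.
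- $h\in P^3_k(N)$ if there is $x\in N$ with $h(z)\ge h(x)-k\rho(z,x)$ for all $z\in C\cap B(x,1/k)$.

The last sets are modelled on those in Banach's category proof of nowhere differentiability.

**Proposition 2.1.** *Each of these sets is $1/2$-porous in $(\mathcal M,d)$.*

*Proof.* Let $f\in\mathcal M$ and $0<r<1$. Put
$$a=\frac r{2-r},\qquad b=\frac r{1-r}-a,\qquad \beta=b-a=\frac{r^2}{(1-r)(2-r)}.$$
Then $0<\beta<b$. The $d$-ball of radius $r/2$ about a function $g$ is $\{h:\|h-g\|\le a\}$. If $\|g-f\|\le b$, it lies in $\{h:\|h-f\|\le a+b\}$, which is the $d$-ball of radius $r$ about $f$.

In each case below we take $g$ and $D$ from Lemma 2.1. It suffices to show that an arbitrary $h$ with $\|h-g\|\le a=b-\beta$ is outside the set in question.

For $P^1_k$, use $N=\emptyset$, $R=\infty$ and $t=1/(2k)$. By (2.1), every $z\in C$ with $h(z)<m(h)+\beta$ is within $t$ of the single point of $D$. Thus $h\notin P^1_k$.

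For $P^2_{j,k}$, use $N=\emptyset$, $R=1/j$ and $t=\min\{1/(4j),1/(2k)\}$. Let $x\in C$ minimize $h$ on $C\cap B(x,3/j)$, and let $z\in C\cap B(x,1/(2j))$ satisfy $h(z)<h(x)+\beta$. If $\rho(z,D)\ge t$, then (2.1) gives $y\in C\cap B(x,3/j)$ with $h(y)<h(x)$, which is impossible. So $\rho(z,y_z)<t$ for some $y_z\in D$. This applies to $z=x$ as well. Since
$$\rho(y_z,y_x)<1/(2j)+2t\le R,$$
we have $y_z=y_x$, whence $\rho(z,x)<2t\le1/k$. Thus $h\notin P^2_{j,k}$.

For $P^3_k(N)$, use the given $N$, $t=1$ and $2R=\min\{1,\beta\}/k$. For each $x\in N$, (2.1) gives $y\in C\cap B(x,1/k)$ with $h(y)\le h(x)-\beta<h(x)-k\rho(x,y)$. Thus $h\notin P^3_k(N)$. $\blacksquare$

## 3. Auxiliary results

We begin with a form of the criterion of Furi and Vignoli [7].

**Lemma 3.1.** *Let $f\in\mathcal M$ and let $K\subset C$ be nonempty and closed. If the diameter of $\{z\in K:f(z)<\inf_Kf+\eta\}$ tends to $0$ as $\eta\to0+$, then the minimization of $f$ on $K$ is strongly well posed.*

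*Proof.* Cantor's intersection theorem, applied to the closed sublevel sets, gives a unique solution $x_f$. If $\|g-f\|\le\delta$, $z\in K$ and $g(z)\le\inf_Kg+\delta$, then $f(z)\le f(x_f)+3\delta$ and $|g(z)-f(x_f)|\le2\delta$. The assertion follows. $\blacksquare$

From now on $\mathcal A$ denotes $\mathcal M$ or $\mathcal L$. In Sections 3 and 4, balls, diameters and $\gamma$ in $\mathcal A$ are computed with $\|\cdot\|$. By (1.1) this does not change the $\phi$-porous sets, since $d(f,g)\le\|f-g\|\le2d(f,g)$ when $d(f,g)\le1/2$. Write $\hat f=f-m(f)$, so that
$$\|\hat f-\hat g\|\le2\|f-g\|.\tag{3.1}$$
For $f\in\mathcal A$, $x\in C$ and $\eta>0$ define
$$T(f,x,\eta)=\max\big\{f-\hat f(x)-\eta,\ \min\{f,\ m(f)-\eta+\rho(\cdot,x)\}\big\}.$$

**Lemma 3.2.** *The function $g=T(f,x,\eta)$ belongs to $\mathcal A$, has $x$ as a minimizer, and satisfies*
$$\|g-f\|\le\hat f(x)+\eta,\tag{3.2}$$
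$$\hat g\ge\min\{\hat f+\eta,\ \rho(\cdot,x)\}\quad\text{on }C,\tag{3.3}$$
$$\|g-T(f,y,\eta)\|\le\max\{\rho(x,y),|f(x)-f(y)|\}\quad\text{for }y\in C.\tag{3.4}$$

*Proof.* Maxima and minima preserve both continuity and the $1$-Lipschitz property, and $f-\hat f(x)-\eta\le g\le f$. This gives $g\in\mathcal A$ and (3.2). We have $g(x)=m(f)-\eta$, while on $C$
$$g\ge\min\{f,\ m(f)-\eta+\rho(\cdot,x)\}\ge m(f)-\eta.$$
Hence $x$ is a minimizer and (3.3) holds. Replacing $x$ by $y$ changes each of the three entries in the definition of $T$ by at most the right side of (3.4). $\blacksquare$

**Proposition 3.1.** (i) *Each set $P^1_k\cap\mathcal L$ is lower porous in $\mathcal L$.*

(ii) *If $E$ is $\phi$-lower (respectively $\phi$-upper) porous in $C$, then so is $\mathcal L(E)$ in $\mathcal L$.*

*Proof.* (i) Let $f\in P^1_k\cap\mathcal L$ and $0<r\le1/(2k)$. Choose $y\in C$ with $\hat f(y)\le r$ and put $g=T(f,y,r)$. Then $\|g-f\|\le2r$. Suppose that $\|h-g\|\le r/4$, $z\in C$ and $\hat h(z)<r/2$. By (3.3) and (3.1),
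$$\min\{r,\rho(z,y)\}\le\hat g(z)<r,$$
so $\rho(z,y)<r$. Hence $h\notin P_k^1$, and $\gamma(f,2r,P^1_k\cap\mathcal L)\ge r/4$.

(ii) Let $f\in\mathcal L$ have a minimizer $x\in E$. Let $y\in C\cap B(x,r)$ and $g=T(f,y,r)$. Since $f$ is $1$-Lipschitz, (3.2) gives $\|g-f\|\le2r$. If $h\in\mathcal L$ has a minimizer $z\in E$, then
$$\rho(y,E)\le\min\{r,\rho(z,y)\}\le\hat g(z)\le2\|g-h\|.$$
Therefore $\gamma(f,2r,\mathcal L(E))\ge\frac12\gamma(x,r,E)$ for all $r>0$. Now apply (1.1). $\blacksquare$

An indexed family of subsets of $C$ is *separated* if there is $\epsilon>0$ such that points of members with different indices are at distance at least $\epsilon$. It is *$\sigma$-separated* if it is a countable union of separated subfamilies. The next facts are standard, and the first goes back to Stone [11]. The word "small" has either of its meanings in Theorem 1.2.

**Lemma 3.3.** (i) *Let $W\subset C$, and let $\tau_x>0$ be given for each $x\in W$. Then $W$ is the union of a $\sigma$-separated family of nonempty sets, each contained in some $B(x,\tau_x)$ with $x\in W$.*

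(ii) *If $\{A_i\}$ is $\sigma$-separated and, for each $i$, $\{A_{ij}\}_j$ is a $\sigma$-separated family of subsets of $A_i$, then $\{A_{ij}\}_{i,j}$ is $\sigma$-separated.*

(iii) *The union of a $\sigma$-separated family of small sets is small.*

*Proof.* (i) Well-order $W$. For $x\in W$ and $k\ge1$ put
$$A_{x,k}=\{z\in W:\ \rho(z,x)\le\tau_x-1/k,\ \ \rho(z,x')\ge\tau_{x'}\text{ for all }x'<x\}.$$
For fixed $k$ these sets are at mutual distance at least $1/k$. Given $z\in W$, let $x$ be the first point with $\rho(z,x)<\tau_x$. Then $z\in A_{x,k}$ for large $k$. Discard the empty sets.

(ii) We may assume that $\{A_i\}$ is separated. Split each $\{A_{ij}\}_j$ into a sequence of separated subfamilies. For fixed $n$ and $k$, the union of those $n$th subfamilies which are separated with constant $1/k$ is separated.

(iii) We may assume that the family $\{Z_i\}$ is separated with constant $\epsilon$. Write $Z_i=\bigcup_nZ_{i,n}$, with each $Z_{i,n}$ porous in the relevant sense. For $x\in Z_{i,n}$ and $r<\epsilon/2$ we have $\gamma(x,r,\bigcup_lZ_{l,n})=\gamma(x,r,Z_{i,n})$. So $\bigcup_lZ_{l,n}$ is porous in the same sense for every $n$. $\blacksquare$

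## 4. Basic lemma for the converse

Throughout this section we are in one of two settings:

- $\mathcal A=\mathcal L$, and "small" is as in Theorem 1.2;
- $\mathcal A=\mathcal M$, $\phi=\phi_0$, and "small" means $\sigma$-$\phi_0$-lower porous, that is, of the first category.

We construct decreasing sequences of closed sets of functions which escape a given small set. In the upper case we use the idea of Foran's lemma (see [12]), which is to pass to a closed set on which porosity fails. The construction is carried out simultaneously for all prescribed minimizers outside a small subset of $C$.

For nonempty $A\subset C$ and $\delta>0$ put
$$\psi_{A,\delta}=\tfrac12\min\{\rho(\cdot,A),\delta\},\qquad S(A,\delta)=\{f\in\mathcal A:\ \hat f\ge\psi_{A,\delta}\text{ on }C\}.$$
The set $S(A,\delta)$ is closed by (3.1). If $f\in S(A,\delta)$, $x\in A$ and $g=T(f,x,\eta)$, then (3.3) and the inequality $\psi_{A,\delta}\le\rho(\cdot,x)/2$ give
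$$\hat g\ge\psi_{A,\delta}+\min\{\eta,\rho(\cdot,x)/2\}\quad\text{on }C.\tag{4.1}$$

A *cell* is a triple $(A,\delta,U)$, with $A,\delta$ as above and $U\subset\mathcal A$ open, such that every point of $A$ is a minimizer of some function in $S(A,\delta)\cap U$. Its *base* is $A$, and its *body* is the closed set $S(A,\delta)\cap\operatorname{cl}(U)$.

**Lemma 4.1.** *Let $f\in S(A,\delta)$ have a minimizer $x\in A$. Let $V\subset\mathcal A$ be an open neighborhood of $f$, and let $\epsilon>0$. Then there are numbers $0<\tau<\theta\le\epsilon/7$ and an open set $U'$ of diameter at most $\epsilon$, with $\operatorname{cl}(U')\subset V$, such that:*

(i) *$\hat g(z)\ge\psi_{A,\delta}(z)+\theta$ whenever $g\in\operatorname{cl}(U')$, $z\in C$ and $\rho(z,x)\ge6\theta$;*

(ii) *for every nonempty $A'\subset A\cap B(x,\tau)$, the triple $(A',7\theta,U')$ is a cell whose body lies in $S(A,\delta)\cap V$.*

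*Proof.* Choose $\eta>0$ with $B(f,2\eta)\subset V$, and put $\theta=\min\{\eta,\epsilon\}/7$. Let $U'$ be the open ball of radius $\theta$ about $T(f,x,\eta)$. By (3.2), $\operatorname{cl}(U')\subset V$. For $g$ and $z$ as in (i), formulas (4.1) and (3.1) give $\hat g(z)\ge\psi_{A,\delta}(z)+3\theta-2\theta$. This proves (i).

Choose $\tau\in(0,\theta)$ with $|f-f(x)|<\theta$ on $B(x,\tau)$, and let $A'$ be as in (ii). For $y\in A'$, the function $T(f,y,\eta)$ has the minimizer $y$. It lies in $U'$ by (3.4) and in $S(A',7\theta)$ by (3.3). So $(A',7\theta,U')$ is a cell.

Let $g$ belong to its body and let $z\in C$. If $\rho(z,x)<6\theta$, then $\rho(z,A')<7\theta$, and therefore
$$\hat g(z)\ge\rho(z,A')/2\ge\psi_{A,\delta}(z).$$
Together with (i), this shows that $g\in S(A,\delta)$. $\blacksquare$

In the lower case, call $P\subset\mathcal A$ *elementary* if it is closed and $\phi$-lower porous. In the upper case, call it elementary if for some $\alpha\in(0,1)$
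$$\limsup_{r\to0+}\ \phi(\gamma(g,r,P))/r>\alpha\quad\text{for all }g\in P.\tag{4.2}$$

Every small set is covered by countably many elementary sets. In the upper case, split each porous set according to the value of the upper limit. In the lower case, a $\phi$-lower porous set $P$ is covered by the sets
$$P_k=\operatorname{cl}\{f\in P:\ \phi(\gamma(f,r,P))\ge r/k\text{ for all }r\in(0,1/k]\}.$$
Given $g\in P_k$ and $r\le1/k$, choose $f$ in the set in braces with $\|f-g\|\le r$. Then $\gamma(g,2r,P_k)\ge\gamma(f,r,P)$, so $P_k$ is elementary.

**Lemma 4.2.** *Let $(A,\delta,U)$ be a cell, let $P$ be elementary, and let $\epsilon>0$. Then there are a small set $Z\subset A$ and a family of cells such that:*

- *their bases are subsets of $A$, form a $\sigma$-separated family, and cover $A\setminus Z$;*
- *their bodies have diameter at most $\epsilon$ and lie in $(S(A,\delta)\cap U)\setminus P$.*

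*Proof.* Write $\psi=\psi_{A,\delta}$ and $S=S(A,\delta)$.

*Step 1: points where we can leave the closure of $P$.* Let $W$ be the set of those $x\in A$ which are minimizers of some function in $(S\cap U)\setminus\operatorname{cl}(P)$. Apply Lemma 4.1 at each $x\in W$ with $V=U\setminus\operatorname{cl}(P)$. Then apply Lemma 3.3(i) to the resulting radii $\tau$. This covers $W$ by the bases of a family of cells of the required kind.

It remains to treat $H=A\setminus W$, which we may assume to be nonempty. By definition,
$$\text{every function in }S\cap U\text{ with a minimizer in }H\text{ belongs to }\operatorname{cl}(P).\tag{4.3}$$

*Step 2: an estimate for the holes of $P$.* For $g\in U\cap P$ and $r>0$ put
$$Q=\{z\in C:\ \hat g(z)<\psi(z)+3r\},\qquad s=\sup_{z\in Q}\rho(z,H).$$
The set $Q$ is nonempty. We claim that
$$\phi(\gamma(g,r,P))\le\phi(2s)\quad\text{if }s\le6r\text{ and }B(g,11r)\subset U.\tag{4.4}$$
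When $\phi=\phi_0$ and $s>0$ this is trivial. We may therefore assume that $\mathcal A=\mathcal L$ or $s=0$.

Let $h\in B(g,r)$ and $0<\kappa<r/3$. Choose $z_0\in C$ with $\hat h(z_0)<\kappa$. By (3.1), $z_0\in Q$, so $\rho(z_0,H)\le s$. Hence there is $y\in H$ with $\hat h(y)<s+2\kappa$. Here we use the Lipschitz property of $h$ if $\mathcal A=\mathcal L$, and its continuity if $s=0$.

Put $\eta=s/2+\kappa$ and $h'=T(h,y,\eta)$. By (3.2),
$$\|h'-h\|\le3s/2+3\kappa\le10r,$$
so $h'\in U$. On $Q$ we have $\psi\le\rho(\cdot,H)/2\le\eta$. On $C\setminus Q$ we have $\hat h\ge\hat g-2r\ge\psi$. Thus $\hat h+\eta\ge\psi$ on $C$. Also $\rho(\cdot,y)\ge\psi$, because $y\in A$. By (3.3), $h'\in S$.

Since $y\in H$ is a minimizer of $h'$, (4.3) gives $h'\in\operatorname{cl}(P)$. Letting $\kappa\to0$, we obtain $\operatorname{dist}(h,P)\le3s/2$. This proves (4.4).

*Step 3: the lower case.* Let $x\in H$. Choose $f\in S\cap U$ with minimizer $x$, and $\eta>0$ so small that $g=T(f,x,\eta)\in U$. By (4.1), $g\in S$. By (4.3), $g\in\operatorname{cl}(P)=P$.

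If $3r\le\eta$, then (4.1) shows that $Q\subset B(x,6r)$, so $s\le\gamma(x,6r,H)\le6r$. By (4.4) and (1.1),
$$\phi(\gamma(g,r,P))\le2\phi(\gamma(x,6r,H))$$
for all sufficiently small $r$. Hence $H$ is $\phi$-lower porous, and we take $Z=H$.

*Step 4: the upper case.* Let $\alpha$ be as in (4.2) and put $c=\alpha/48$. Define
$$H_k=\{x\in H:\ \phi(\rho(z,H))\le c\rho(z,x)\text{ for all }z\in C\cap B(x,1/k)\},\qquad Z=H\setminus\bigcup_{k\ge1}H_k.$$
If $x\in Z$, there are points $z_k\in C$ with $r_k:=\rho(z_k,x)\in(0,1/k]$ and
$$\phi(\gamma(x,r_k,Z))\ge\phi(\rho(z_k,H))>cr_k.$$
So $Z$ is $\phi$-upper porous.

Fix $k$. At each $x\in H_k$ choose a function in $S\cap U$ with minimizer $x$, and apply Lemma 4.1 with $V=U$ and with $\min\{\epsilon,1/k\}$ in place of $\epsilon$. By Lemma 3.3(i), $H_k$ is covered by a $\sigma$-separated family of bases of cells $(A',7\theta,U')$, where $A'\subset H_k\cap B(x,\tau)$ and $7\theta\le1/k$. Their bodies lie in $S\cap U$ and have diameter at most $\epsilon$. It remains to show that these bodies miss $P$.

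Suppose that some $g\in P$ belongs to such a body. Let $3r\le\theta$ and $z\in Q$. By Lemma 4.1(i), $\rho(z,x)<6\theta$. So every point of $A'$ is at distance less than $7\theta\le1/k$ from $z$. Put $t=\rho(z,A')$. Since $A'\subset H_k$, the definition of $H_k$ and (1.1) give
$$\rho(z,H)\le\phi(\rho(z,H))\le ct.\tag{4.5}$$
In particular $\psi(z)\le t/4$. As $g\in S(A',7\theta)$ and $z\in Q$,
$$t/2\le\hat g(z)<t/4+3r,$$
so $t<12r$.

By (4.5), $\rho(z,H)\le\phi(\rho(z,H))\le12cr$ for all $z\in Q$. Hence $s\le6r$. Choosing $z\in Q$ with $\rho(z,H)\ge s/2$, we also get $\phi(2s)\le48cr=\alpha r$. Now (4.4) gives $\phi(\gamma(g,r,P))\le\alpha r$ for all sufficiently small $r$. This contradicts (4.2).

The cells constructed for $W$ and for all the sets $H_k$ form the required family. $\blacksquare$

**Proposition 4.1.** *In either setting of this section, let $P\subset\mathcal A$ be small. Then there is a small set $Z\subset C$ such that every $x\in C\setminus Z$ is a minimizer of some $f\in\mathcal A\setminus P$.*

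*Proof.* Cover $P$ by elementary sets $P_1,P_2,\dots$. The triple $(C,1,\mathcal A)$ is a cell, as the zero function shows. Let it be the only cell of generation $0$. To obtain generation $n$, apply Lemma 4.2, with $P_n$ and $\epsilon=1/n$, to every cell of generation $n-1$.

By Lemma 3.3(ii), the bases in each generation form a $\sigma$-separated family. Each exceptional set lies in the base of the cell to which Lemma 4.2 was applied. So by Lemma 3.3(iii), the union $Z$ of all the exceptional sets is small.

Let $x\in C\setminus Z$. By induction there is a sequence of cells, each produced from the preceding one, whose bases contain $x$. Their bodies $\Phi_1\supset\Phi_2\supset\cdots$ are closed and satisfy
$$\operatorname{diam}\Phi_n\le1/n,\qquad\Phi_n\cap P_n=\emptyset.$$
Choose $f_n\in\Phi_n$ with minimizer $x$. By completeness, $f_n$ converges to some $f\in\bigcap_n\Phi_n$. Then $f\notin P$, and $\hat f(x)=0$ by (3.1). $\blacksquare$

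## 5. Proof of Theorem 1.1

Assume (a). Cover $E$ by closed nowhere dense subsets $N_1,N_2,\dots$ of $C$, and put
$$\mathcal F=\mathcal M\setminus\bigcup_{j,k,n\ge1}\big(P^1_k\cup P^2_{j,k}\cup P^3_k(N_n)\big).$$
By Proposition 2.1, the complement of $\mathcal F$ is a countable union of $1/2$-porous sets. Let $f\in\mathcal F$. Since $f$ lies in no $P^1_k$, Lemma 3.1 gives (P1).

Let $x$ be a local minimizer of $f$. Choose $j$ such that $x$ minimizes $f$ on $C\cap B(x,3/j)$, and put $K=C\cap B(x,1/(2j))$. For every $k$, since $f\notin P^2_{j,k}$, there is $\eta>0$ with
$$\{z\in K:f(z)<f(x)+\eta\}\subset B(x,1/k).$$
Lemma 3.1 now gives (P2).

Let $x\in E$, say $x\in N_n$. For every $k$, since $f\notin P^3_k(N_n)$, there is $z\in C\cap B(x,1/k)$ with $f(z)<f(x)-k\rho(z,x)$. This gives (P3). Thus (a) implies (c).

If (c) holds, then $\mathcal M(E)\subset\mathcal M\setminus\mathcal F$ by (P3), and (b) follows.

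If (b) holds, apply Proposition 4.1 with $\mathcal A=\mathcal M$ and $P=\mathcal M(E)$. No point of $E$ is a minimizer of a function outside $P$. Hence $E\subset Z$, which gives (a). $\blacksquare$

**Remark 5.1.** No nonempty $P\subset\mathcal M$ is $\alpha$-porous with $\alpha>1/2$. Indeed, let $f\in P$, let $r$ be small, and suppose that the $d$-ball of radius $\alpha r$ about $g$ misses $P$ and lies in the $d$-ball of radius $r$ about $f$. Put $a=\alpha r/(1-\alpha r)$. The first ball contains $g\pm a$ but not $f$, so
$$2a<\|g-f\|+a\le r/(1-r).$$
Dividing by $r$ and letting $r\to0$ gives $\alpha\le1/2$. If $C$ has at least two points, the zero function violates (P1), so the exceptional set in Theorem 1.1(c) is nonempty.

## 6. Proof of Theorem 1.2

Assume (a), and write $E=\bigcup_nE_n$ with each $E_n$ porous in the relevant sense. By Proposition 3.1(ii), the set $\mathcal L(E)=\bigcup_n\mathcal L(E_n)$ is small. By Proposition 3.1(i) and (1.1), so is $\bigcup_k(P^1_k\cap\mathcal L)$. For $f\in\mathcal L$ outside these two sets, the problem is strongly well posed by Lemma 3.1, and its solution is not in $E$. Thus (c) holds.

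If (c) holds, then $\mathcal L(E)$ is contained in the exceptional set, because a strongly well-posed problem has only one solution. This gives (b).

If (b) holds, Proposition 4.1 with $\mathcal A=\mathcal L$ and $P=\mathcal L(E)$ gives a small set $Z\subset C$ containing $E$. This gives (a). $\blacksquare$
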